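# No-Regret Learning and Nash Equilibrium: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monnot and Piliouras showed that every finite game admits learning dynamics that have average regret at most ε against all opponents and, in self-play, converge pointwise to an ε-Nash equilibrium with probability 1. We give a short proof of this theorem. The players use the equilibrium at round t if nobody's regret over the earlier equilibrium rounds exceeds εt, and use a no-regret algorithm otherwise. The regret bound then holds by construction, and convergence follows from the strong law of large numbers.

**Keywords**

Learning in games; Regret; Nash equilibrium; Self-play

## 1. INTRODUCTION

An agent in a repeated game may ask two things of a learning rule. It should protect her against arbitrary opponents, and it should settle on an equilibrium when everyone adopts it. These demands pull against each other when the equilibrium is mixed. Only realized actions are observed, so honest randomization sometimes looks like a deviation. A player who never reacts can be exploited, while one who reacts permanently may destroy convergence over a run of bad luck.

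The main theorem of Monnot and Piliouras [11, Theorem 2] says that both demands can be met. After agreeing on an equilibrium, their players divide time into blocks of length $n^2$. They test each block's action frequencies with tolerance $n^{-\alpha}$, and follow a failed test with $n^{2+\delta}$ rounds of no-regret play. The analysis combines Hoeffding's inequality, a union bound and the Borel–Cantelli lemma, and weighs the regret of failed blocks against the length of the compensating ones.

**Our results.** We prove the same theorem with a single comparison in place of this schedule. The players keep a tally of regret and compare it with the budget εt. Two features do the work.

- *The tally counts equilibrium rounds only.* In self-play it therefore sees an i.i.d. sequence, whatever happens in the other rounds.
- *The budget grows in every round.* A false alarm therefore expires by itself, and no punishment length has to be chosen.

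The proof in Section 4 needs no blocks, frequency tests or concentration inequalities. Its outside ingredients are the existence of Nash equilibria and of no-regret algorithms, both also used in [11], and the strong law of large numbers. Section 5, which the proof does not depend on, recovers the finite expected settling time shown in [11] and treats exact Nash and coarse correlated equilibria.

## 2. RELATED WORK

The closest work is [11], and we know of no other proof of the theorem in its full generality. We keep its opening, in which the players explore the game, announce their costs and select an equilibrium. We also keep its plan of falling back on a no-regret algorithm. Our contribution is the rule for switching and its analysis.

Several neighboring results give different guarantees. In [11, Theorem 3] and [2, Theorem 1], players follow a schedule and abandon it for good once deviations are detected. Those theorems concern the empirical distribution of play, not the current mixed strategies. [5] combines convergence in self-play with best responses to stationary opponents, and [7] obtains convergence in self-play by regret testing. [4] achieves almost sure convergence with $O(\sqrt T)$ regret in competitive $2\times2$ games, under the much stricter requirement that a player see only the date and the opponent's action count.

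The parts of our rule have precedents. Acting freely while a cumulative payoff vector is acceptable, and correcting it otherwise, goes back to Blackwell [1]. Penalizing an agent only while her record is outside a tolerance, so that an honest agent is penalized finitely often, is the idea of [13, 14]. Running a learner on a selected subsequence of rounds appears in [6]. Conservative bandit algorithms [15] also use a budget to alternate between a default action and a learner, although there it is the learner that is rationed.

## 3. PRELIMINARIES

There are $N$ players. Player $i$ has a finite action set $S_i$ and a cost table $c_i:S\to[0,1]$, where $S=\prod_j S_j$. The players know the action sets but need not know any costs. After round $t$, each observes the profile $s^t$ and her own cost. As in [11], they randomize privately and may communicate by cheap talk. *Arbitrary opponents* may lie, correlate their actions and react to the entire history, but cannot foresee a player's random draws.

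For $a\in S_i$ and $s\in S$, put
$$r_{i,a}(s)=c_i(s)-c_i(a,s_{-i})\in[-1,1].$$

*Definition 1.* A product distribution $p=p_1\times\dots\times p_N$ on $S$ is an *ε-Nash equilibrium* if $\mathbb E_{s\sim p}[r_{i,a}(s)]\le\epsilon$ for all $i$ and $a\in S_i$.

*Definition 2.* The *regret* of player $i$ on a finite set $A$ of rounds is $\max_{a\in S_i}\sum_{t\in A}r_{i,a}(s^t)$. We write $R_i(T)$ for her regret on the first $T$ rounds.

Regret on a disjoint union is at most the sum of the regrets on the parts. We use the following classical result ([8]; see [3, Chapter 4]).

**THEOREM 1.** *For every finite action set there is a randomized algorithm $H$ with the following property. At step $k$ it draws an action $a^k$ and is then shown a cost vector $\ell^k$ with entries in $[0,1]$. This vector may depend on the past, but not on the current draw. Almost surely,*
$$\sum_{k\le K}\ell^k(a^k)-\min_a\sum_{k\le K}\ell^k(a)\le o(K).$$

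## 4. CONVERGING TO NASH EQUILIBRIUM ON A REGRET BUDGET

**THEOREM 2.** *For every finite $N$-player game and every $\epsilon>0$, there are learning dynamics such that:*

*i) a player $i$ who follows them has $\limsup_T R_i(T)/T\le\epsilon$ almost surely, against arbitrary opponents;*

*ii) if all players follow them, then almost surely their mixed strategy profile equals one fixed ε-Nash equilibrium in all but finitely many rounds.*

PROOF. **The opening.** The players run through the profiles of $S$ in a fixed order, so that each learns her own table. They announce their tables, reading a missing or ill-formed announcement as the zero table. By a common rule they select an $(\epsilon/2)$-Nash equilibrium $p$ of the announced game, which exists by [12]. The opening adds $O(1)$ regret, so we number the rounds after it $t=1,2,\dots$

If an opponent departs from the fixed order, player $i$ simply runs $H$ forever on the vectors $c_i(\cdot,s^t_{-i})$, putting 0 for entries not observed before round $t$. This never overstates the cost of a fixed action, and it understates her own cost in at most $|S|$ rounds. Her regret is then at most $o(T)$ by Theorem 1. From now on, assume that the opening is completed.

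**The rule.** Each round is either an *equilibrium round* or a *fallback round*. Before round $t$, player $i$ computes from the announced tables the number

$$D=\text{the largest regret of any player on the set of earlier equilibrium rounds}.$$

- If $D\le\epsilon t$, round $t$ is an equilibrium round, and she draws her action from $p_i$.
- Otherwise it is a fallback round. She plays the next action of her own copy of $H$ and then shows it the vector $c_i(\cdot,s^t_{-i})$.

Her copy of $H$ is paused during equilibrium rounds and is never reset.

**Proof of i).** Suppose there is an equilibrium round up to time $T$, and let $t$ be the last one. Player $i$ announced her true table, so by the rule her regret on the equilibrium rounds before $t$ is at most $\epsilon t$. Round $t$ adds at most 1. In all cases, then, the equilibrium rounds contribute at most $\epsilon T+1$.

The type of a round is settled before it is played, so Theorem 1 applies to the sequence of fallback rounds. At most $T$ of them occur by time $T$, so almost surely they contribute at most $o(T)$. (If there are finitely many in total, their contribution is bounded.) Hence $R_i(T)\le\epsilon T+o(T)$.

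**Proof of ii).** In self-play all announcements are true, and all players compute the same $p$ and the same $D$. We may draw independent profiles $z^1,z^2,\dots$ from $p$ in advance and let $z^k$ be the outcome of the $k$-th equilibrium round. After $n$ equilibrium rounds, $D$ equals
$$D_n=\max_{j,\;a\in S_j}\ \sum_{k=1}^n r_{j,a}(z^k).$$

Apply the strong law of large numbers to each of these finitely many sums. Almost surely $\lim_n D_n/n\le\epsilon/2$, so there is an $n_0$ with $D_n\le\epsilon n$ for all $n\ge n_0$. For $n<n_0$ we have $D_n\le n<n_0$.

Now take any round $t\ge n_0/\epsilon$, and let $n<t$ be the number of equilibrium rounds before it. Then
$$D_n\le\max(n_0,\epsilon n)\le\epsilon t.$$
So every such round is an equilibrium round, and its mixed profile is $p$. □

*Remark 1.* Running the dynamics with $\epsilon/2$ in place of $\epsilon$ gives $R_i(T)/T\le\epsilon$ for all large $T$, almost surely.

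*Remark 2.* Finite messages suffice. Rounding the announced costs down to multiples of $2^{-k}$ changes each $r_{j,a}$ by less than $2^{-k}$. It is therefore enough to take $2^{-k}\le\epsilon/2$ and run the dynamics with $\epsilon/2$. A suitable rational $p$ exists by continuity and can be found by enumeration. The bits can even be sent through play, in the spirit of [9], using two designated actions per player. A player with only one action has no regret and need not send anything.

## 5. OTHER BUDGETS AND OTHER EQUILIBRIA

The proof of i) never uses what is played in equilibrium rounds. If $\epsilon t$ is replaced by any nondecreasing budget $b(t)\ge0$, the same argument gives
$$R_i(T)\le b(T)+o(T)\quad\text{almost surely, against arbitrary opponents.}\tag{1}$$

### 5.1 Settling time and exact equilibria

Let $m=\sum_j|S_j|$. Let $L$ be the supremum of the fallback rounds in self-play, with $L=0$ if there are none.

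**PROPOSITION 1.** *Suppose the selected profile $p$ is a δ-Nash equilibrium, with $\delta\ge0$, and $b(t)=\delta t+g(t)$ with $g$ positive and nondecreasing. Then*
$$\mathbb E[L]\le m\sum_{t\ge1}t^2\exp\!\big(-g(t)^2/(2t)\big).$$

PROOF. If $t$ is a fallback round, one of the fewer than $mt$ sums $\sum_{k\le n}r_{j,a}(z^k)$ with $1\le n<t$ exceeds its mean by more than $g(t)$. By Hoeffding's inequality [10], a sum of $n$ independent variables in $[-1,1]$ exceeds its mean by $x>0$ or more with probability at most $e^{-x^2/(2n)}$. So $t$ is a fallback round with probability at most $mt\,e^{-g(t)^2/(2t)}$. Finally, $L$ is at most the sum of the indices of all fallback rounds. □

The choice $\delta=\epsilon/2$, $g(t)=\epsilon t/2$ gives the dynamics of Theorem 2, so they satisfy $\mathbb E[L]<\infty$.

The series also converges for $g(t)=t^{2/3}$. By (1), the players can thus settle on any prescribed δ-Nash equilibrium while keeping regret at most $\delta T+o(T)$. This includes $\delta=0$, that is, vanishing regret together with an exact Nash equilibrium, provided the players can work with its possibly irrational probabilities.

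### 5.2 Coarse correlated equilibria

A distribution $\pi$ on $S$ is a *coarse correlated equilibrium* if $\mathbb E_{s\sim\pi}[r_{i,a}(s)]\le0$ for all $i$ and $a$. The rule also yields [11, Theorem 3], where the game and $\pi$ are given to the players. The probabilities need not be rational.

**PROPOSITION 2.** *For every coarse correlated equilibrium $\pi$ there are no-regret dynamics whose empirical distribution in self-play converges to $\pi$.*

PROOF. Fix a sequence $z^1,z^2,\dots$ whose empirical distributions converge to $\pi$; almost every i.i.d. sample from $\pi$ will do. Let player $i$ play $z_i^k$ in the $k$-th equilibrium round. Define $D_n$ from this sequence as before, and use the budget $b(t)=\max_{0\le n<t}D_n$. By induction, self-play never falls back. Since $\lim_n D_n/n\le0$, we have $b(t)=o(t)$, and (1) gives the no-regret property. □

## 6. CONCLUSION

To combine low regret with convergence to equilibrium, players do not have to decide whether an opponent is unlucky or dishonest. They only have to cap the regret incurred while playing the equilibrium. The cap protects them against any opponent, and by the law of large numbers it eventually stops binding in self-play. Like the original protocol, ours explores the whole game and computes an equilibrium, so the gain is in the simplicity of the rule and its proof, not in computational efficiency.

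## REFERENCES

[1] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.

[2] W. Brown, J. Schneider, and K. Vodrahalli. Is learning in games good for the learners? arXiv:2305.19496, 2023.

[3] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[4] Y. Cheng, J. Sun, and B. Feng. Last-iterate convergence with optimal regret from action counts alone. arXiv:2612.22793, 2026.

[5] V. Conitzer and T. Sandholm. AWESOME: A general multiagent learning algorithm that converges in self-play and learns a best response against stationary opponents. *Machine Learning*, 67(1–2):23–43, 2007.

[6] D. Fudenberg and D. K. Levine. Conditional universal consistency. *Games and Economic Behavior*, 29:104–130, 1999.

[7] F. Germano and G. Lugosi. Global Nash convergence of Foster and Young's regret testing. *Games and Economic Behavior*, 60(1):135–154, 2007.

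[8] J. Hannan. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games*, 3:97–139, 1957.

[9] S. Hart and Y. Mansour. The communication complexity of uncoupled Nash equilibrium procedures. In *STOC*, pages 345–353, 2007.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[11] B. Monnot and G. Piliouras. Limits and limitations of no-regret learning in games. *The Knowledge Engineering Review*, 32, 2017.

[12] J. Nash. Non-cooperative games. *Annals of Mathematics*, 54(2):286–295, 1951.

[13] A. Rubinstein. An optimal conviction policy for offenses that may have been committed by accident. In *Applied Game Theory*. Physica-Verlag, 1979.

[14] A. Rubinstein and M. E. Yaari. Repeated insurance contracts and moral hazard. *Journal of Economic Theory*, 30:74–97, 1983.

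[15] Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. In *ICML*, 2016. arXiv:1602.04282.
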